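\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\F}{\mathcal F}
\newcommand{\negl}{O(T^{-\infty})}
\newcommand{\eps}{\varepsilon}

\title{Occupation times and drift estimation\\ in recurrent fractional Bessel models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $dX=aX^{-\beta}dt+\sigma dB^H$ with $a,\sigma>0$, $H\in(0,1)$ and $\beta>1/H-1$, which includes the fractional Bessel process with $H>1/2$. We prove an almost sure ratio ergodic theorem: the time spent in a bounded Borel set $A$ up to $T$ equals $\mu(A)\max_{[0,T]}(-B^H)+O(T^{H-\eps})$, where $\mu$ is a deterministic infinite measure. The Fisher information for $a$ obeys a law of the same form. Consequently, for continuous observations with the other parameters known, the model is locally asymptotically mixed normal, and the maximum likelihood estimator of $a$ is strongly consistent and asymptotically efficient with rate $T^{H/2}$.
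\end{abstract}

\section{Introduction}

The Bessel process of dimension $k>1$ solves the stochastic differential equation
\begin{equation}\label{eq:classical}
 dX(t)=\frac{k-1}{2X(t)}dt+dW(t).
\end{equation}
If $k<2$, it is null recurrent, and two classical results take the place of the law of large numbers. The ratio ergodic theorem states that the times spent in two bounded intervals are asymptotically proportional. The Darling--Kac theorem \cite{DK} states that each of them, suitably normalized, has a Mittag-Leffler limit. Drift estimation for null recurrent diffusions rests on such results, see e.g.\ \cite{HK}, and their proofs rely on the Markov property.

In order to introduce memory or roughness, one can replace $W$ in \eqref{eq:classical} with a fractional Brownian motion $B=B^H$. This leads to the equation
\begin{equation}\label{eq:power}
 dX(t)=\frac{a}{X(t)^\beta}dt+\sigma dB(t),\qquad X(0)=x_0>0,
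\end{equation}
where $\beta=1$ gives the fractional Bessel process. If $\beta>\frac1H-1$, it has a unique strictly positive solution \cite{DMY,HNS}. For $\beta=1$ this condition means $H>\frac12$, and larger $\beta$ allow arbitrarily rough noise.

Much less is known about large times. Mishura and Yurchenko-Tytarenko \cite{MY} considered $\beta=1$, $H<\frac12$ and pointed out that no ergodic properties of the fractional Bessel process were available for estimating $a$. They avoided the issue by showing directly that $X(T)/\int_0^TX(t)^{-1}dt\to a$. In their range of parameters, the process drifts away from zero, see \cite{MR} and Remark \ref{rem:transient}. For $H>\frac12$, the recent paper \cite{MRY} adds a linear mean-reverting term, constructs quasi-likelihood estimators, and consistently estimates the ratio of the two drift coefficients. The general ergodic theory of fractional equations \cite{Hairer,MM} and the local asymptotic normality result of \cite{LNT} also require a confining drift, which \eqref{eq:power} does not have.

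We establish an ergodic theorem for \eqref{eq:power} and solve the drift estimation problem for all $H\in(0,1)$ and all $\beta>\frac1H-1$. The power $x^{-\beta}$ may be replaced by any function satisfying Assumption \ref{ass}. Put $M(T):=\max_{t\in[0,T]}(-B(t))$.
\begin{itemize}
\item There is a deterministic infinite measure $\mu$ such that, with probability 1,
\[
 \int_0^Tf(X(t))dt=M(T)\int f\,d\mu+O(T^{H-\eps})
\]
whenever $f$ is Borel and $|f(x)|\le C(x^{-p}+x^{-q})$ with $p,q>\frac1H-1$ (Theorem \ref{th:ergodic}). This yields the ratio ergodic theorem, and a Darling--Kac theorem in which the maximum of fractional Brownian motion replaces the Mittag-Leffler law. Occupation times of $B$ itself grow as $T^{1-H}$ and are governed by its local time \cite{KM}. Thus, for $H\ne\frac12$, the drift changes their order of magnitude and cannot be treated as a perturbation.

\item If $X$ is observed continuously and only $a$ is unknown, the observed Fisher information equals $JM(T)+O(T^{H-\eps})$ with a constant $J>0$ (Theorem \ref{th:fisher}). The maximum likelihood estimator is strongly consistent and satisfies
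\[
 T^{H/2}(\widehat a(T)-a)\xrightarrow{d}\frac{\mathcal N}{\sqrt{JM(1)}},
\]
where $\mathcal N$ is standard normal and independent of $B$. No estimator does better in the local asymptotic minimax sense (Theorem \ref{th:mle}). The estimator of \cite{MY} is inconsistent in this regime (Remark \ref{rem:old}).
\end{itemize}
For $\beta<\frac1H-1$ the process is transient, so only the boundary case $\beta=\frac1H-1$ is left out. We determine the growth of $\mu$ at infinity, but we do not obtain $\mu$ or $J$ in closed form.

The idea of the proof is to look backwards from a time at which $X$ is small. The reversed noise must then stay above a barrier throughout the past. We show that, under this rare event, its behavior on short scales is almost independent of the remote past. This replaces the regeneration that is available in the Markov case.

The order of the probability of staying above a barrier was found by Molchan \cite{Molchan} and refined by Aurzada \cite{Aurzada}. Exact asymptotics are due to M\"onch \cite{Monch} for $H<\frac12$, together with a local limit of $B$ at its maximum, and to Hashorva and Novikov \cite{HN} for all $H$. The latter work is the closest to ours in technique: it decouples barrier constraints on distant scales using positivity of an exponentially weighted inverse covariance matrix. Our Proposition \ref{prop:decoupling} uses a positivity property of the same kind to handle nonlinear functionals conditionally on the whole remote past.

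Section \ref{sec:model} introduces the model and collects pathwise bounds. Section \ref{sec:approx} contains the main estimate, which we turn into the ergodic theorem in Section \ref{sec:ergodic}. The drift is estimated in Section \ref{sec:drift}. The Gaussian decoupling inequality is proved in Appendix \ref{app}.

\section{Fractional Bessel-type processes}\label{sec:model}

Let $B=\{B(t),~t\in\mathbb R\}$ be a continuous fractional Brownian motion with Hurst index $H\in(0,1)$, and let $\F_t:=\sigma(B(s),~s\le t)$. For $x_0,a,\sigma>0$, consider
\begin{equation}\label{eq:sde}
 X(t)=x_0+a\int_0^tb(X(s))ds+\sigma B(t),\qquad t\ge0.
\end{equation}
The following assumption is in force everywhere except Remark \ref{rem:transient}.

\begin{assumption}\label{ass}
The function $b\in C^2(0,\infty)$ vanishes at infinity and, for some $\beta>\frac1H-1$ and $C>1$,
\[
 C^{-1}x^{-\beta-1}\le-b'(x)\le Cx^{-\beta-1},\qquad |b''(x)|\le Cx^{-\beta-2},\qquad x>0.
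\]
\end{assumption}

In particular, $b(x)$ is comparable to $x^{-\beta}$. Put
\[
 \alpha:=\frac1{1+\beta}<H,\qquad\gamma:=\frac1H-1<\beta,
\]
and fix $\lambda$ with $\max\{\alpha,H-\frac12\}<\lambda<H$. Equation \eqref{eq:sde} has a unique positive solution for every locally $\lambda$-H\"older driver, see \cite{DMY} or the proof of item 2) of Lemma \ref{lem:path}. Solutions with the same driver do not cross. Since $b$ decreases, solutions with the same initial value differ by at most twice the uniform distance between their drivers, as one sees from their increments since the last meeting.

Replacing $X$ with $X/\sigma$ and $b$ with $a\sigma^{-1}b(\sigma\,\cdot)$, \emph{we take $a=\sigma=1$ in all lemmas and propositions and in the proofs of Theorems \ref{th:ergodic} and \ref{th:fisher}.}

\begin{notation}
The time horizon $T$ is always sufficiently large. Positive constants $c,C$ do not depend on $T$ and may change from line to line. We write $u\lesssim v$, or $v\gtrsim u$, if $u\le C(\log T)^Cv$, and $\negl$ denotes a quantity that decays faster than every power of $T$. Furthermore,
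\[
 M(t):=\max_{s\in[0,t]}(-B(s)),\qquad L(t):=\int_0^tb(X(s))ds,\qquad W_t(s):=B(t-s)-B(t).
\]
For each $t$, the process $\{W_t(s),~s\ge0\}$ is a fractional Brownian motion. Finally, $\chi_y(x):=\min\{1,(y-x)_+\}$.
\end{notation}

We need three facts about $B$. First, let $\omega(h):=\max\{h^\lambda,h^H\}$ and
\[
 \Lambda_T:=\sup_{0\le s<t\le T}\frac{|B(t)-B(s)|}{\omega(t-s)},\qquad\Omega_T:=\{\Lambda_T\le\log T\}.
\]
Fernique's theorem for the $\lambda$-H\"older norm, self-similarity and a union bound over $O(T)$ intervals $[k2^j,(k+4)2^j]$, $j,k\ge0$, give $\PP(\Lambda_T>z)\le CTe^{-cz^2}$. Hence $\PP(\Omega_T^c)=\negl$.

Second, by \cite{Aurzada},
\begin{equation}\label{eq:persistence}
 T^{H-1}\lesssim\PP(M(T)\le1)\lesssim T^{H-1}.
\end{equation}
By self-similarity, uniformly in $y\ge1$,
\begin{equation}\label{eq:persistence2}
 \int_0^T\PP(M(t)\le y)dt\lesssim y^\gamma T^H.
\end{equation}
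The Borel--Cantelli lemma along $T=2^n$ also shows that $M(T)=T^{H+o(1)}$ a.s.

Third, let $\xi$ belong to the Gaussian space of $B$, and put $h(t):=\E[\xi B(t)]$ and $\|h\|^2:=\E\xi^2$. For every measurable set $A$ of paths, the Cameron--Martin formula restricted to $\{\xi\ge-\|h\|(\log T)^{2/3}\}$ gives
\begin{equation}\label{eq:CM}
 \PP(B+h\in A)\ge e^{-\|h\|(\log T)^{2/3}-\|h\|^2/2}\,\PP(B\in A)-\negl.
\end{equation}
This is a standard way to move a barrier, cf.\ \cite{AD}. We use two kinds of shifts:
\begin{itemize}
\item[(a)] $h(0)=0$ and $h'\in C_c^\infty(\mathbb R)$. Here $\|h\|^2=c\int|\widehat{h'}(v)|^2|v|^{2H-1}dv$ is finite and invariant under translations of $h'$.
\item[(b)] $h(s)=s^Hg(\log s)$ for $s>0$, with $g$ in the Sobolev space $W^{2,2}(\mathbb R)$. Here one can take $\|h\|\le C\|g\|_{W^{2,2}}$, by Lemma \ref{lem:spectral}.
\end{itemize}

\begin{lemma}\label{lem:path}
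Let $p_0:=(\lambda(1+\beta)-1)^{-1}$ and $x_T:=(\log T)^{-p_0-1}$.
\begin{itemize}
\item[1)] For all $t\ge0$,
\begin{equation}\label{eq:sandwich}
 \max_{s\in[0,t]}(-W_t(s))\le X(t)\le x_0+\max_{s\in[0,t]}(Cs^\alpha-W_t(s)).
\end{equation}
In particular, $-x_0\le L(t)-M(t)\le Ct^\alpha$.
\item[2)] We have $\min_{[0,T]}X\ge\min\{x_0/2,\,c(1+\Lambda_T)^{-p_0}\}$.
\item[3)] On $\Omega_T$, for $0\le s\le t\le T$,
\[
 X(t)\ge x_T,\qquad L(t)-L(s)\lesssim(t-s)^H,\qquad|X(t)-X(s)|\lesssim\omega(t-s).
\]
\item[4)] For fixed $q>\gamma$, uniformly in $y\ge1$,
\[
 \E\int_0^T\ind_{\{X(t)\le y\}}dt\lesssim y^\gamma T^H,\qquad
 \E\int_0^TX(t)^{-q}\ind_{\{X(t)\ge y\}}dt\lesssim y^{\gamma-q}T^H.
\]
\end{itemize}
\end{lemma}

\begin{proof}
1) The lower bound follows from $X(t)\ge X(t-s)-W_t(s)$. Let $u$ be the smallest $s\in[0,t]$ with $X(t-s)\le x_0+s^\alpha$. For $s<u$, we have $b(X(t-s))\le Cs^{-\alpha\beta}=Cs^{\alpha-1}$, so $X(t)\le x_0+Cu^\alpha-W_t(u)$. The last claim holds because the left-hand side of \eqref{eq:sandwich} equals $B(t)+M(t)$.

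2) If $X$ reaches $y\le x_0/2$, then on some interval of length $h$ it moves from $2y$ to $y$ within $[y,2y]$. Write $\omega(h)=h^v$ with $v\in\{\lambda,H\}$. Then
\[
 y^{1-v}(cy^{-\beta}h)^v\le y+cy^{-\beta}h\le\Lambda_Th^v,
\]
which gives $y\ge c(1+\Lambda_T)^{-p_0}$.

3) The first bound follows from 2). It implies $b(X)\lesssim1$, and hence the second bound for $t-s\le1$. Otherwise, put $y=(t-s)^\alpha$. Between the first and the last visits of $X$ to $(0,y]$ during $[s,t]$, if there are any, $L$ increases by at most $y+\Lambda_T(t-s)^H$. On the rest of $[s,t]$, it increases by at most $(t-s)b(y)\le Cy$. The third bound follows from the second.

4) By \eqref{eq:sandwich}, $\PP(X(t)\le y)\le\PP(M(t)\le y)$. Apply \eqref{eq:persistence2}, and sum over the levels $2^jy$ for the second claim.
\end{proof}

\begin{remark}\label{rem:transient}
Suppose instead that $b(x)=x^{-\beta}$ with $0<\beta<\frac1H-1$, so that $\alpha>H$. Let $X$ be a continuous nonnegative solution of \eqref{eq:sde}, possibly with an additional non-decreasing term; the rough Bessel process of \cite{MR,MY} is of this form. Almost surely, the oscillation of $\sigma B$ on $[0,T]$ is eventually smaller than $y=cT^\alpha$. If $c$ is small, then $aTb(2y)>3y$, so $X$ must reach $2y$ before time $T$. Therefore $X(T)\ge cT^\alpha$ for all large $T$, and the total time spent in any bounded set is finite.
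\end{remark}

\section{Approximation of additive functionals}\label{sec:approx}

The Fisher information depends on the past of $X$, so we work with path functionals from the outset.

\begin{notation}
For $K\ge1$, let $\mathcal L(K)$ be the class of functionals $F$ on $C([0,\infty))$ such that
\[
 |F|\le1,\qquad|F(\mathbf x)-F(\mathbf x')|\le\max_{[0,K]}|\mathbf x-\mathbf x'|,\qquad F(\mathbf x)=0\ \text{ if }\ \mathbf x(0)\ge K.
\]
Put $\mathbf X_t(s):=X((t-s)_+)$ and $A_F(t):=\int_0^tF(\mathbf X_s)ds$. A function $f$ of one variable is identified with the functional $\mathbf x\mapsto f(\mathbf x(0))$.
\end{notation}

Our goal is to show that $A_F$ is close to a deterministic multiple of $M$. For a small $\kappa>0$, to be fixed in \eqref{eq:kappa}, put
\[
 K:=T^\kappa,\qquad\rho:=K^{-\gamma-2},\qquad R:=K^{\frac{\gamma+4}{H-\alpha}},\qquad\delta:=R^{-1}(\rho/K)^{1/\lambda}.
\]
These are fixed powers of $K$, chosen so that $\rho R^{H-\alpha}=K^2$ and $(\delta R)^\lambda=\rho/K$. Consider the geometric grid
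\[
 S:=\{Re^{j\delta},~j\in\mathbb Z\}\cap[\delta,T],
\]
and let $r$ be its first point to the right of $T^{H/2}$. We take $\kappa$ so small that $R<T^{H/2}$. For $t\in[r,T]$, define
\begin{align*}
 E_t&:=\{W_t(s)\ge-K\text{ for all }s\in S\cap[0,t]\},\\
 E_t^+&:=\{W_t(s)\ge-2K+\rho s^H\text{ for all }s\in[0,t]\}.
\end{align*}
By \eqref{eq:sandwich}, $F(\mathbf X_t)=0$ outside $E_t$ for every $F\in\mathcal L(K)$. All estimates below are uniform in $t$ and $F$.

\subsection{Localization}

We first show that, given $E_t$, the reversed noise moves away from the barrier.

\begin{lemma}\label{lem:repulsion}
We have
\[
 \PP(E_t\setminus E_t^+)\lesssim\rho\,\PP(E_t)+\negl,\qquad\int_r^T\PP(E_t)dt\lesssim K^\gamma T^H.
\]
\end{lemma}

\begin{proof}
Let $E_t'\subset E_t$ be the event that $W_t(s)\ge-K+2\rho s^H$ for all $s\in S\cap[0,t]$. Apply \eqref{eq:CM} to $W_t$ with a shift of type (b) that equals $-2\rho s^H$ on $[\delta,T]$ and has norm at most $C\rho\sqrt{\log T}$. This gives $\PP(E_t\setminus E_t')\lesssim\rho\,\PP(E_t)+\negl$.

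Next, $E_t'\cap\Omega_T\subset E_t^+$. Indeed, $|W_t(s)|\le1$ for $s\le2\delta$. For $s\in[2\delta,t]$, choose $s'\in S\cap[se^{-\delta},s]$. Then
\[
 W_t(s)\ge W_t(s')-\omega(\delta s)\log T\ge-K+2\rho e^{-\delta}s^H-\tfrac\rho4(1+s^H)\ge-2K+\rho s^H.
\]
This proves the first claim. It implies $\PP(E_t)\le2\PP(M(t)\le2K)+\negl$, so the second claim follows from \eqref{eq:persistence2}.
\end{proof}

For a vector $z=(z_s)_{s\in S,\,s<r}$, let $w_z$ be the piecewise linear function on $[0,R]$ with $w_z(0)=0$ and $w_z(s)=s^Hz_s$ for $s\in S\cap[0,R]$. Let $Y_z$ solve \eqref{eq:sde} on $[0,R]$ with initial value $1$ and driver $v\mapsto w_z(R-v)-w_z(R)$. For $F\in\mathcal L(K)$, put
\[
 G(z):=F\big(Y_z((R-\cdot)_+)\big),\qquad Z_t:=(s^{-H}W_t(s))_{s\in S,\,s<r}.
\]
Then $|G|\le1$ and
\begin{equation}\label{eq:LipG}
 |G(z)-G(z')|\le4R^H\max_{s\le R}|z_s-z_s'|.
\end{equation}

\begin{lemma}\label{lem:local}
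We have $\E|F(\mathbf X_t)-G(Z_t)\ind_{E_t}|\lesssim\rho\,\PP(E_t)+\negl$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:repulsion}, it suffices to show that $|F(\mathbf X_t)-G(Z_t)|\le\rho$ on $E_t^+\cap\Omega_T$. Let $\widetilde X$ be the solution on $[t-R,t]$ driven by $B$ with $\widetilde X(t-R)=1$. The grid has mesh at most $\delta R$ on $[0,R]$, so $|w_{Z_t}-W_t|\le\rho K^{-1}\log T$ there. It is therefore enough to prove that $|X-\widetilde X|\le\rho/2$ on $[t-K,t]$.

On $E_t^+$, we have $W_t(u)\ge K^2u^\alpha-2K$ for $u\in[R,t]$. By \eqref{eq:sandwich} at time $t-R$,
\[
 W_t(R)-X(t-R)\ge\min_{u\in[R,t]}(W_t(u)-Cu^\alpha)-x_0\ge\tfrac12K^2R^\alpha.
\]
Also, $W_t(R)-1\ge\frac12K^2R^\alpha$. Let $\overline X$ be the larger of the two solutions $X$ and $\widetilde X$. Then
\[
 \int_{t-R}^{t-K}b(\overline X(s))ds\ge W_t(R)-\overline X(t-R)-W_t(K)\ge\tfrac14K^2R^\alpha.
\]
By H\"older's inequality, the left-hand side is at most $CR^\alpha\big(\int_{t-R}^{t-K}\overline X^{-\beta-1}ds\big)^{1-\alpha}$. Hence $\int_{t-R}^{t-K}\overline X^{-\beta-1}ds\ge cK^2$. On the other hand,
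\[
 \frac d{ds}|X-\widetilde X|\le-c\,\overline X^{-\beta-1}|X-\widetilde X|,
\]
and $|X-\widetilde X|\le T$ at time $t-R$. Thus $|X-\widetilde X|\le Te^{-cK^2}$ on $[t-K,t]$.
\end{proof}

\subsection{Averaging}

The next result says that, under the barrier condition, the remote past has little influence on short scales. Its error is proportional to the conditional probability of that condition, which matters because this probability is small. The proof is given in Appendix \ref{app}.

\begin{proposition}\label{prop:decoupling}
There are $\theta,C>0$, depending only on $H$, with the following property. Let $W$ be a fractional Brownian motion, $\delta\in(0,1)$ and $0<R<r$. Let $S_0\subset(0,r)$ consist of $n$ points, and assume that the logarithms of the points of $S_0\cup\{r\}$ are at least $\delta$ apart. For real numbers $l_s$, put
\[
 Z:=(s^{-H}W(s))_{s\in S_0},\quad E:=\{Z_s\ge l_s,~s\in S_0\},\quad\mathcal G:=\sigma(W(s),~s\ge r).
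\]
If $G$ is bounded and $|G(z)-G(z')|\le\max_{s\le R}|z_s-z_s'|$, then there is a number $c_G$ with $|c_G|\le\sup|G|$ such that
\[
 \big|\E[(G(Z)-c_G)\ind_E\mid\mathcal G]\big|\le Cn\delta^{-3/2}(R/r)^\theta\,\zeta\,\PP(E\mid\mathcal G),
\]
where $\zeta$ is $\mathcal G$-measurable and $\PP(\zeta>v)\le2ne^{-v^2/2}$ for $v>0$.
\end{proposition}

We combine it with a standard martingale decomposition.

\begin{lemma}\label{lem:martingale}
For a bounded measurable $(\F_t)$-adapted process $\Delta$ and any $r\in(0,T)$,
\[
 \E\sup_{t\in[r,T]}\Big|\int_r^t\Delta(s)ds\Big|\le\int_r^T\E\big|\E[\Delta(t)\mid\F_{t-r}]\big|dt+2\Big(r\int_r^T\E\Delta(t)^2dt\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\widetilde\Delta(t):=\Delta(t)-\E[\Delta(t)\mid\F_{t-r}]$ on $[r,T]$ and $\widetilde\Delta:=0$ elsewhere. Then
\[
 \sup_t\Big|\int_r^t\widetilde\Delta(s)ds\Big|\le\int_0^r\max_j\Big|\sum_{k=1}^j\widetilde\Delta(v+kr)\Big|dv.
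\]
For each $v$, the sums form a martingale. Apply Doob's inequality, and then the Cauchy--Schwarz inequality in $v$.
\end{proof}

\begin{proposition}\label{prop:main}
There is $\eta\in(0,H)$ such that, for all large $T$ and all $F\in\mathcal L(T^\eta)$,
\[
 \E\sup_{t\in[0,T]}|A_F(t)-m_T(F)M(t)|\le T^{H-\eta},
\]
where the number $m_T(F)$ does not depend on $x_0$.
\end{proposition}

\begin{proof}
Since $T^{H/2}\le r\le2T^{H/2}$, we can fix $\kappa$ so small that
\begin{equation}\label{eq:kappa}
 R^{1+\theta}\delta^{-5/2}r^{-\theta}\le\rho,\qquad rK^{\gamma+4}\le T^H.
\end{equation}

\textbf{Step 1: comparison with a common process.} Let $F\in\mathcal L(K)$. In view of \eqref{eq:LipG}, Proposition \ref{prop:decoupling} applies to $G/(4R^H)$ with $W=W_t$, $S_0=S\cap(0,r)$, $l_s=-Ks^{-H}$ and $n\lesssim\delta^{-1}$. Let $c_F\in[-1,1]$ be the resulting constant multiplied by $4R^H$. It depends on neither $t$ nor $x_0$. Put
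\[
 \Delta(t):=(G(Z_t)-c_F)\ind_{E_t}.
\]
The event $E_t$ is the intersection of $E$ with an event from $\mathcal G$. Moreover, $\F_{t-r}\subset\mathcal G$ for $t\ge r$, because $B(u)=W_t(t-u)-W_t(t)$. Discarding the event $\{\zeta>\log T\}$ and using \eqref{eq:kappa}, we obtain
\[
 \E\big|\E[\Delta(t)\mid\F_{t-r}]\big|\lesssim\rho\,\PP(E_t)+\negl.
\]
Let $N(t):=\int_r^{t\vee r}\ind_{E_s}ds$. Lemmas \ref{lem:repulsion}, \ref{lem:local} and \ref{lem:martingale} give
\begin{equation}\label{eq:common}
 \E\sup_{[0,T]}|A_F-c_FN|\lesssim r+\rho K^\gamma T^H+(rK^\gamma T^H)^{1/2}\le3K^{-2}T^H.
\end{equation}

\textbf{Step 2: identification of $N$.} The function $x\mapsto b(x\vee x_T)\chi_K(x)$ has supremum and Lipschitz constant $\lesssim1$. Applying \eqref{eq:common} to a multiple of it, and using items 1), 3) and 4) of Lemma \ref{lem:path}, we find a number $c_*$ such that
\[
 \E\sup_{[0,T]}|M-c_*N|\lesssim(K^{-2}+K^{\gamma-\beta})T^H+T^\alpha.
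\]
For some $\eta_0>0$, this expectation and the one in \eqref{eq:common} are both at most $T^{H-\eta_0}$. In particular, $c_*\E N(T)\ge cT^H$.

Take a positive $\eta<\min\{H,\kappa,\eta_0/(\gamma+1)\}$ and $F\in\mathcal L(T^\eta)$. By \eqref{eq:common} and item 4) of Lemma \ref{lem:path}, $|c_F|\,\E N(T)\lesssim T^{H+\gamma\eta}$. Hence $m_T(F):=c_F/c_*$ satisfies $|m_T(F)|\lesssim T^{\gamma\eta}$, and
\[
 \E\sup_{[0,T]}|A_F-m_T(F)M|\le(1+|m_T(F)|)T^{H-\eta_0}\le T^{H-\eta}.\qedhere
\]
\end{proof}

The polynomial error forces the proportionality constants to converge.

\begin{lemma}\label{lem:as}
Let $A$ be a continuous process and $\eps>0$. Assume that for every $T\ge T_0$ there is a number $m_T$ with
\[
 \PP\Big(\sup_{[0,T]}|A-m_TM|>T^{H-\eps}\Big)\le T^{-\eps}.
\]
Then there is a number $m$ such that $|m_T-m|\le CT^{-\eps}$ for $T\ge T_0\vee C$, where $C=C(H,\eps)$. Moreover, $A(T)=mM(T)+O(T^{H-\eps/2})$ a.s.
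\end{lemma}

\begin{proof}
Let $T'\in[T,2T]$. Since $\PP(M(T)\ge T^H)$ is a positive constant, with positive probability this event occurs together with the approximations at both $T$ and $T'$. Comparing them at time $T$ gives $|m_T-m_{T'}|\le3T^{-\eps}$, which proves the first claim. The second follows from the Borel--Cantelli lemma along $T=2^n$ and the bound $M(T)\le T^H\log T$ on $\Omega_T$.
\end{proof}

\section{Ergodic theorem}\label{sec:ergodic}

The following lemma allows us to pass from Lipschitz functions to Borel ones.

\begin{lemma}\label{lem:smooth}
For $t\ge1$, the random variable $X(t)$ has a density. Let $y\ge1$, and let $g$ be a Lipschitz function with $|g|\le\eps\le1$. Let $g'$ be a Borel version of its derivative with $|g'|\le1$, and assume that $g$ and $g'$ vanish on $(y,\infty)$. Then
\[
 \E\sup_{t\in[0,T]}\Big|\int_0^tg'(X(s))ds\Big|\lesssim\eps y^\gamma T^H+(y^\gamma T^H)^{1/2}.
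\]
\end{lemma}

\begin{proof}
Fix $t\in[1,T]$. Take a shift $h$ of type (a) with $\|h\|=1$ such that $h'\ge0$ is supported in $(t-1,t+1)$ and $h'\ge c$ on $[t-\frac12,t]$. We use translates of one such function for all $t$. Then $B=B^\circ+\xi h$, where $\xi$ is standard normal and independent of $B^\circ$, and $B^\circ=B$ up to time $t-1$.

For fixed $B^\circ$, the first two derivatives of $X$ with respect to $\xi$ are
\begin{align*}
 \dot X(s)&=\int_{t-1}^se^{\int_u^sb'(X(v))dv}h'(u)du,\\
 \ddot X(s)&=\int_{t-1}^se^{\int_u^sb'(X(v))dv}b''(X(u))\dot X(u)^2du.
\end{align*}
Thus $0\le\dot X\le C$ and $\dot X(t)>0$, so $X(t)$ has a density. By item 2) of Lemma \ref{lem:path}, both $1/\dot X(t)$ and $|\ddot X(t)|$ are at most $C(1+\Lambda_T)^C$. Gaussian integration by parts gives
\[
 \E[g'(X(t))\mid B^\circ]=\E\Big[g(X(t))\Big(\frac\xi{\dot X(t)}+\frac{\ddot X(t)}{\dot X(t)^2}\Big)\,\Big|\,B^\circ\Big].
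\]
Hence $\E|\E[g'(X(t))\mid\F_{t-1}]|\lesssim\eps\,\PP(X(t)\le y)+\negl$. It remains to use Lemma \ref{lem:martingale} with $r=1$ and item 4) of Lemma \ref{lem:path}.
\end{proof}

Call a Borel function $f$ on $(0,\infty)$ \emph{admissible} if $|f(x)|\le C(x^{-p}+x^{-q})$ for some $p\ge q>\frac1H-1$. Examples are $b$ and indicators of bounded Borel sets. We write $\mu(f):=\int f\,d\mu$.

\begin{theorem}\label{th:ergodic}
Let $H\in(0,1)$ and let Assumption \ref{ass} hold. There is a measure $\mu$ on $(0,\infty)$, not depending on $x_0$, with the following properties.
\begin{itemize}
\item[1)] Every admissible $f$ is $\mu$-integrable and, for some $\eps>0$, with probability 1,
\[
 \int_0^Tf(X(t))dt=\mu(f)M(T)+O(T^{H-\eps}),\qquad T\to\infty.
\]
\item[2)] The measure $\mu$ is absolutely continuous, gives positive mass to every nonempty open interval, and satisfies $a\mu(b)=\sigma$.
\item[3)] As $x\to\infty$, $\mu((0,x])=x^{\frac1H-1+o(1)}$. In particular, $\mu$ is infinite.
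\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: existence of the limit.} Let $|f|\le f_0$, where $f_0(x):=x^{-p}+x^{-q}$. Put $y:=T^{\eta/(2\gamma+2)}$, $d:=y^{-\gamma-1}=T^{-\eta/2}$ and
\begin{gather*}
 f_1:=f\ind_{[x_T,y]},\qquad f_2(x):=\frac1d\int_x^{x+d}f_1(u)du,\\
 g(x):=-\int_x^{x+d}\Big(1-\frac{u-x}d\Big)f_1(u)du.
\end{gather*}
These functions vanish on $(y,\infty)$. We have $|f_1|,|f_2|\lesssim1$, $|g|\lesssim d$ and $g'=f_1-f_2$ a.e., and the Lipschitz constant of $f_2$ is $\lesssim1/d$. Apply Lemma \ref{lem:path} to $f-f_1$, Lemma \ref{lem:smooth} to a multiple of $g$, and Proposition \ref{prop:main} to a multiple of $f_2$. We get a number $m_T$ such that
\begin{multline}\label{eq:borel}
 \E\Big[\ind_{\Omega_T}\sup_{t\in[0,T]}\Big|\int_0^tf(X(s))ds-m_TM(t)\Big|\Big]\\
 \lesssim T^H\big(y^{\gamma-q}+y^{-1}+y^{\gamma/2}T^{-H/2}+T^{-\eta/2}\big).
\end{multline}
Each term in parentheses is a negative power of $T$. By Markov's inequality and Lemma \ref{lem:as}, the expansion in 1) holds with some number $m(f)$ in place of $\mu(f)$, and this number does not depend on $x_0$.

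\textbf{Step 2: the measure $\mu$.} Define measures $\mu_T$ by
\[
 \mu_T(f):=\frac{\E[\ind_{\Omega_T}\int_0^Tf(X(t))dt]}{\E[\ind_{\Omega_T}M(T)]}.
\]
The bound \eqref{eq:borel} is uniform over $|f|\le f_0$. Together with Lemma \ref{lem:as}, it gives, for some $\eps>0$,
\begin{equation}\label{eq:TV}
 \sup_{|f|\le f_0}|\mu_T(f)-m(f)|\le CT^{-\eps}.
\end{equation}
Thus the finite measures $f_0\,d\mu_T$ converge in total variation, and $m(f)=\mu(f)$ for a measure $\mu$. It is determined by compactly supported $f$, so it does not depend on $f_0$. Since $X(t)$ has a density for $t\ge1$, the measure $\mu$ is absolutely continuous. Item 1) of Lemma \ref{lem:path} gives $\mu(b)=1$.

\textbf{Step 3: growth.} For large $x$, put $T:=x^{1/\eta}$. Proposition \ref{prop:main} applies to $\chi_x$ at all horizons starting from $T$, so Lemma \ref{lem:as} gives
\begin{equation}\label{eq:tail1}
 \mu(\chi_x)=\frac1{T^H\E M(1)}\int_0^T\E\chi_x(X(t))dt+o(1),\qquad x\to\infty.
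\end{equation}
We have $s^\alpha\le\sqrt x+x^{-(H-\alpha)/(2\alpha)}s^H\ind_{\{s\ge1\}}$. Hence there is a shift $h$ of type (b) such that $Cs^\alpha\le C\sqrt x+h(s)$ on $[0,T]$ and $\|h\|\lesssim x^{-(H-\alpha)/(2\alpha)}$. Put $x':=x-1-x_0-C\sqrt x$. By \eqref{eq:sandwich}, $X(t)\le x-1$ whenever $W_t-h\ge-x'$ on $[0,t]$. Therefore, by \eqref{eq:CM}, uniformly in $t\le T$,
\begin{equation}\label{eq:tail2}
 (1-o(1))\PP(M(t)\le x')-\negl\le\E\chi_x(X(t))\le\PP(M(t)\le x).
\end{equation}
Now 3) follows from \eqref{eq:persistence}, self-similarity and $\chi_x\le\ind_{(0,x]}\le\chi_{x+1}$.

\textbf{Step 4: support.} Fix $0<y<y'$, and choose $x$ with $\mu((0,x])>0$. For $t\ge1$, take a shift $h$ of type (a), with norm independent of $t$, that vanishes up to time $t-1$ and has $h(t)=-x-b(y)$. If $X(t)\le x$, then $X(t-1)+B(t)-B(t-1)\le x$. The solution driven by $B+h$ must then visit $(0,y]$ during $[t-1,t]$, since otherwise its value at $t$ would not be positive. By \eqref{eq:CM} and \eqref{eq:TV},
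\[
 \int_1^{T/2}\PP\Big(\min_{[t-1,t]}X\le y\Big)dt\ge T^{-o(1)}\int_1^{T/2}\PP(X(t)\le x)dt-\negl\ge T^{H-o(1)}.
\]
By item 3) of Lemma \ref{lem:path}, on $\Omega_T$ the length $\ell$ of any stay below $y'$ satisfies $\ell b(y')\lesssim\ell^H$, so $\ell\lesssim1$. By the same item, any crossing of $(y,y')$ takes time $\gtrsim1$. Thus every visit to $(0,y]$ before $T/2$ is followed, within time $\lesssim1$, by a stay in $(y,y')$ of length $\gtrsim1$. Integrating in $t$, we obtain $\mu_T((y,y'))\ge T^{-o(1)}$. By \eqref{eq:TV}, this is impossible if $\mu((y,y'))=0$.
\end{proof}

Since $M(T)=T^{H+o(1)}$ and $B$ is self-similar, Theorem \ref{th:ergodic} and item 1) of Lemma \ref{lem:path} have the following consequences.

\begin{corollary}\label{cor:DK}
Let Assumption \ref{ass} hold, and let $f,g$ be admissible with $\mu(g)\ne0$. With probability 1, $X$ visits every positive level at arbitrarily large times, and
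\[
 \frac{\int_0^Tf(X(t))dt}{\int_0^Tg(X(t))dt}\to\frac{\mu(f)}{\mu(g)},\qquad T\to\infty.
\]
Moreover, in $C([0,1];\mathbb R^2)$,
\[
 T^{-H}\Big(X(Tt),\int_0^{Tt}f(X(s))ds\Big)_{t\in[0,1]}\xrightarrow{d}\big(\sigma(B(t)+M(t)),\,\mu(f)M(t)\big)_{t\in[0,1]}.
\]
\end{corollary}

For $b(x)=1/x$, the convergence of the first coordinate is a rescaled form of the small-drift limit studied in \cite{MY2}.

\begin{remark}
By \cite[Theorem 1.1]{HN}, $\PP(M(T)\le1)\sim C_HT^{H-1}$ for a constant $C_H>0$. Inserting this into \eqref{eq:tail1} and \eqref{eq:tail2} sharpens item 3) of Theorem \ref{th:ergodic} to
\[
 \mu((0,x])\sim\frac{C_H}{H\,\E M(1)}\Big(\frac x\sigma\Big)^{\frac1H-1},\qquad x\to\infty.
\]
The right-hand side does not depend on the drift. No other result of this paper relies on \cite{HN}.
\end{remark}

\section{Drift parameter estimation}\label{sec:drift}

Assume now that $X$ is observed continuously on $[0,T]$, that $b$, $H$ and $\sigma$ are known, and that $a>0$ is to be estimated. We use the usual construction of the likelihood for fractional equations, cf.\ \cite{KL,TV}.

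Put $\nu:=H-\frac12$. By \cite{NVV}, there is a constant $d_H>0$ such that the pathwise linear transformation
\[
 (\mathcal Tw)(t):=d_H\int_0^ts^\nu\,d\Big(\int_0^s(s-u)^{-\nu}u^{-\nu}dw(u)\Big)
\]
maps $B$ to a standard Brownian motion $V:=\mathcal TB$. Conversely, $B(t)=\int_0^t\mathsf k_H(t,s)dV(s)$ for $t\ge0$, with a deterministic kernel that is homogeneous of degree $\nu$. Put $g(t):=b(X(t))/\sigma$ and
\[
 \varphi(t):=d_Ht^\nu\frac d{dt}\int_0^t(t-s)^{-\nu}s^{-\nu}g(s)ds,\qquad I(T):=\int_0^T\varphi(t)^2dt.
\]
Since $g$ is locally H\"older of order $\lambda>\nu$, we have $I(T)<\infty$ and
\begin{equation}\label{eq:kernel}
 \int_0^tg(s)ds=\int_0^t\mathsf k_H(t,s)\varphi(s)ds,
\end{equation}
see \cite{NO}. The processes $\varphi$ and $Y:=\mathcal T((X-x_0)/\sigma)$ are observable, and $dY=a\varphi\,dt+dV$. We study the estimator
\begin{equation}\label{eq:mle}
 \widehat a(T):=\frac1{I(T)}\int_0^T\varphi(t)dY(t)=a+\frac1{I(T)}\int_0^T\varphi(t)dV(t).
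\end{equation}

\subsection{Fisher information}

\begin{theorem}\label{th:fisher}
Under Assumption \ref{ass}, there are constants $J>0$ and $\eps>0$, not depending on $x_0$, such that, with probability 1,
\[
 I(T)=JM(T)+O(T^{H-\eps}),\qquad T\to\infty.
\]
In addition, $T^{-(1+H)/2}\int_0^T|\varphi(t)|dt\to0$ in probability.
\end{theorem}

\begin{proof}
All pathwise bounds below hold on $\Omega_T$, and $\|\cdot\|_2$ is the norm of $L^2([0,T])$. By Lemma \ref{lem:path} and Assumption \ref{ass}, we have $g\lesssim1$, $\|g\|_2^2\lesssim L(T)\lesssim T^H$ and
\begin{equation}\label{eq:gHolder}
 |g(t)-g(s)|\lesssim(g(t)+g(s))|t-s|^\lambda,\qquad|t-s|\le1.
\end{equation}

\textbf{Step 1: truncation of the memory.} Let $w:=(1-u/t)^{-\nu}$. For $0<\ell\le t$, the Marchaud form of the fractional derivative gives
\begin{equation}\label{eq:marchaud}
 \frac{\varphi(t)}{d_H}=\ell^{-\nu}g(t)+\nu\int_0^\ell\frac{g(t)-wg(t-u)}{u^{1+\nu}}du-\nu\int_\ell^t\frac{wg(t-u)}{u^{1+\nu}}du.
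\end{equation}
For $\nu\le0$, this follows by direct differentiation. Set $g(s):=g(0)$ for $s<0$ and, for $1\le\ell\le T/2$, define
\[
 \varphi_\ell(t):=d_H\Big(\ell^{-\nu}g(t)+\nu\int_{1/\ell}^\ell\frac{g(t)-g(t-u)}{u^{1+\nu}}du\Big).
\]
We claim that
\begin{equation}\label{eq:memory}
 \|\varphi-\varphi_\ell\|_2\lesssim(\ell^{\nu-\lambda}+\ell^{-H/2})T^{H/2}+\ell.
\end{equation}
Taking $\ell=t$ in \eqref{eq:marchaud} shows that $|\varphi(t)|\lesssim1+t^{-\nu}$. Also, $|\varphi_\ell|\lesssim\ell^{1/2}$. Hence the interval $[0,2\ell]$ contributes $\lesssim\ell$ to the norm. For $t\ge2\ell$, the difference $\varphi-\varphi_\ell$ consists of four terms.
\begin{itemize}
\item Replacing $w$ with $1$ for $u\le\ell$ causes an error $\lesssim\ell^{1-\nu}/t$, because $|w-1|\le Cu/t$. Its norm is $\lesssim\ell$.
\item After this replacement, the integral over $u\le1/\ell$ has norm $\lesssim\ell^{\nu-\lambda}\|g\|_2$, by \eqref{eq:gHolder} and Minkowski's inequality.
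\item Split the integral over $\ell\le u\le t/2$ into the ranges $v\le u\le2v$ with $v=2^j\ell$. Each part is at most $Cv^{-1-\nu}(L(t)-L((t-2v)_+))$. This increment of $L$ is $\lesssim v^H$, and its integral in $t$ is at most $2vL(T)$. The squared norm of the part is therefore $\lesssim v^{-2-2\nu}v^{1+H}T^H=v^{-H}T^H$. Summing the norms over $j$ gives $\lesssim\ell^{-H/2}T^{H/2}$.
\item The integral over $u\ge t/2$ is at most $Ct^{-1}\int_0^{t/2}s^{-\nu}dL(s)\lesssim t^{-1/2}$, because $L(s)\lesssim s^H$. Its norm is $\lesssim1$.
\end{itemize}
This proves \eqref{eq:memory}. For $\ell=1$, it yields $\|\varphi\|_2\lesssim T^{H/2}$.

\textbf{Step 2: convergence.} Let $y:=T^\eta$ and $\ell:=T^{\min\{\eta,\,\eta\beta,\,1-H\}/4}$. We have $\int_0^T|\varphi_\ell|dt\lesssim\ell^{1/2}T^H$. Together with \eqref{eq:memory} and the Cauchy--Schwarz inequality, this proves the last claim of the theorem.

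Define $\Phi(\mathbf x)$ as $\chi_y(\mathbf x(0))$ times the expression for $\varphi_\ell(t)$ in which each $g(t-u)$, $u\ge0$, is replaced with $b(\mathbf x(u)\vee x_T)$. On $\Omega_T$, we have $\Phi(\mathbf X_t)=\chi_y(X(t))\varphi_\ell(t)$. If $X(t)\ge y-1$, then $\mathbf X_t\ge y/2$ on $[0,\ell]$, and so $|\varphi_\ell(t)|\le C\ell^{1/2}y^{-\beta}$. Hence
\[
 \|\varphi_\ell-\Phi(\mathbf X_\cdot)\|_2^2\lesssim\ell y^{-\beta}T^H\le\ell^{-1}T^H.
\]
With \eqref{eq:memory} and the bound on $\|\varphi\|_2$, this gives $\sup_{[0,T]}|I-A_{\Phi^2}|\le T^{H-\eps}$ on $\Omega_T$ for some $\eps>0$.

The supremum and the Lipschitz constant of $\Phi^2$ are $\lesssim\ell$, so $\ell^{-2}\Phi^2\in\mathcal L(T^\eta)$. Since $\ell^2\le T^{\eta/2}$, Proposition \ref{prop:main} and Lemma \ref{lem:as} give the required expansion with some $J\ge0$.

\textbf{Step 3: $J>0$.} Put $y_k:=L(k+1)-L(k)$. The stationary sequence $B(j+2)-2B(j+1)+B(j)$ has absolutely summable covariances, so a linear combination of its terms with coefficient vector $v$ has variance at most $C|v|^2$. By \eqref{eq:kernel} and the Cauchy--Schwarz inequality, $\sum_{j\le T-2}v_j(y_{j+1}-y_j)\le C|v|\,\|\varphi\|_2$. Hence
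\begin{equation}\label{eq:lower}
 \sum_{0\le j\le T-2}(y_{j+1}-y_j)^2\le CI(T).
\end{equation}

Almost surely, for all large dyadic $T$, the event $\Omega_T$ occurs and, by Theorem \ref{th:ergodic}, at least $cM(T/2)$ integers $k\le T/2$ satisfy $\min_{[k,k+1]}X\le1$. For such $k$, we have $\max_{[k,k+1]}X\lesssim1$, and so $y_k\ge e_T$ for a deterministic $e_T\gtrsim1$.

On the other hand, $y_k+\dots+y_{k+n-1}\lesssim n^H$. For a suitable deterministic $n\lesssim1$, one of these summands is therefore below $e_T/2$. Thus $|y_{j+1}-y_j|\ge e_T/(2n)$ for some $j\in[k,k+n)$. Each $j$ arises from at most $n$ values of $k$, so \eqref{eq:lower} gives $I(T)\gtrsim M(T/2)=T^{H+o(1)}$. If $J=0$, this contradicts Step 2.
\end{proof}

\subsection{Consistency and efficiency}

Let $\PP_a^T$ be the law of $X$ on $[0,T]$, let $J=J(a)$ be the constant from Theorem \ref{th:fisher}, and let $\mathcal N$ be a standard normal variable independent of $B$.

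\begin{theorem}\label{th:mle}
Let $H\in(0,1)$ and let Assumption \ref{ass} hold.
\begin{itemize}
\item[1)] The laws $\PP_a^T$, $a>0$, are equivalent and form a locally asymptotically mixed normal family. Namely, under $\PP_a^T$,
\[
 \log\frac{d\PP^T_{a+uT^{-H/2}}}{d\PP_a^T}=u\Delta_T-\frac{u^2}2\Gamma_T,\qquad(\Delta_T,\Gamma_T)\xrightarrow{d}\big(\sqrt{JM(1)}\,\mathcal N,\,JM(1)\big).
\]
\item[2)] With probability 1, $\widehat a(T)\to a$, and $\widehat a(T)$ maximizes the likelihood whenever it is positive. Moreover,
\[
 T^{H/2}(\widehat a(T)-a)\xrightarrow{d}\frac{\mathcal N}{\sqrt{JM(1)}},\qquad\sqrt{I(T)}\,(\widehat a(T)-a)\xrightarrow{d}\mathcal N.
\]
\item[3)] Let $w\ge0$ be bounded, continuous, even and non-decreasing on $[0,\infty)$. For every family of estimators $\widetilde a(T)$,
\[
 \lim_{n\to\infty}\liminf_{T\to\infty}\sup_{|a'-a|\le nT^{-H/2}}\E_{a'}w\big(T^{H/2}(\widetilde a(T)-a')\big)\ge\E\,w\Big(\frac{\mathcal N}{\sqrt{JM(1)}}\Big),
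\]
with equality for $\widehat a(T)$.
\end{itemize}
\end{theorem}

\begin{proof}
1) Let $a+v>0$ and $\tau_n:=\inf\{t:I(t)\ge n\}$. By Girsanov's theorem, $V-v\int_0^{\cdot\wedge\tau_n}\varphi\,ds$ is a Brownian motion on $[0,T]$ under the measure with density $\mathcal E(T\wedge\tau_n)$, where
\[
 \mathcal E(t):=\exp\Big(v\int_0^t\varphi\,dV-\frac{v^2}2I(t)\Big).
\]
By \eqref{eq:kernel}, under this measure $X$ solves \eqref{eq:sde} with parameter $a+v$ up to time $T\wedge\tau_n$. Pathwise uniqueness gives $d\PP_{a+v}^T=\mathcal E(T)d\PP_a^T$ on $\{\tau_n>T\}$. Since $I(T)<\infty$ under both laws, we can let $n\to\infty$. This proves the likelihood formula with $\Delta_T:=T^{-H/2}\int_0^T\varphi\,dV$ and $\Gamma_T:=T^{-H}I(T)$.

We use the following stable limit theorem, see \cite{Rootzen} or \cite[Section IX.7]{JS}. Let $\psi_T$ be progressively measurable processes on one Wiener space with Brownian motion $V_*$. Assume that $\int_0^1|\psi_T|ds\to0$ and $\int_0^t\psi_T^2ds\to\Gamma(t)$ in probability for each $t\le1$, where $\Gamma$ is continuous. Then $\int_0^1\psi_TdV_*$ converges stably to $\sqrt{\Gamma(1)}\,\mathcal N$, with $\mathcal N$ independent of $V_*$.

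The process $\psi_T(t):=T^{(1-H)/2}\varphi(Tt)$ is an adapted functional of the Brownian motion $T^{-1/2}V(T\cdot)$, whose associated fractional Brownian motion is $T^{-H}B(T\cdot)$. We may therefore realize all $\psi_T$ on one Wiener space, where $T^{-H}M(T\cdot)$ becomes a single process $M_*$ distributed as $M$. By Theorem \ref{th:fisher}, the assumptions above hold with $\Gamma=JM_*$. This proves 1).

2) Since $I(T)\to\infty$ a.s., consistency follows from \eqref{eq:mle} and the strong law of large numbers for continuous local martingales. The remaining claims follow from 1), because $T^{H/2}(\widehat a(T)-a)=\Delta_T/\Gamma_T$ and $M(1)>0$ a.s.

3) The inequality is the local asymptotic minimax theorem for locally asymptotically mixed normal families, see \cite{Jeganathan} or \cite[Chapter 7]{Hopfner}. If $u_T\to u$, Le Cam's third lemma shows that, under $\PP^T_{a+u_TT^{-H/2}}$, the pair $(\Delta_T-u_T\Gamma_T,\Gamma_T)$ has the limit given in 1). Hence the risk of $\widehat a(T)$ converges to the right-hand side uniformly over bounded sets of $u$.
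\end{proof}

In particular, $\widehat a(T)\pm zI(T)^{-1/2}$, with a normal quantile $z$, is an asymptotic confidence interval for $a$ that does not require the value of $J$.

\begin{remark}\label{rem:old}
By Corollary \ref{cor:DK} and the identity $a\mu(b)=\sigma$,
\[
 \frac{X(T)}{\int_0^Tb(X(t))dt}\xrightarrow{d}a\Big(1+\frac{B(1)}{M(1)}\Big).
\]
For $b(x)=1/x$, the left-hand side is the estimator of \cite{MY}. It is strongly consistent for $H<\frac12$, as proved there, but has a nondegenerate limit law for $H>\frac12$.
\end{remark}

\appendix

\section{Decoupling of scales above a barrier}\label{app}

This appendix contains the proof of Proposition \ref{prop:decoupling}. It combines conjugation by exponential weights, in the manner of Combes and Thomas \cite{CT}, with synchronous coupling of Langevin dynamics, as used for convex potentials in \cite{FS}. A related weighted inequality for fractional Brownian motion is \cite[Lemma 2.1]{HN}.

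The Lamperti transform $U(u):=e^{-Hu}W(e^u)$ is stationary with covariance
\[
 \mathcal R(u)=\tfrac12e^{-H|u|}+\tfrac12e^{H|u|}\big(1-(1-e^{-|u|})^{2H}\big).
\]
For $|u|\ge1$, the functions $\mathcal R$, $\mathcal R'$ and $\mathcal R''$ are $O(e^{-\theta_0|u|})$, where $\theta_0:=\min\{H,1-H\}$. For a positive definite matrix $Q$, we write $\|v\|_Q^2:=v^\top Qv$.

\begin{lemma}\label{lem:spectral}\hfill
\begin{itemize}
\item[1)] For every $g\in W^{2,2}(\mathbb R)$, the Gaussian space of $U$ contains a variable $\xi_g$ with $\E[\xi_gU(u)]=g(u)$ for all $u$ and $\E\xi_g^2\le C\|g\|_{W^{2,2}}^2$.
\item[2)] There is $\theta\in(0,\theta_0)$ with the following property. For any distinct $u_1,\dots,u_k$, let $Q$ be the inverse of the covariance matrix of $(U(u_i))$, and let $D:=\operatorname{diag}(e^{-\theta u_i})$. Then, for all vectors $v,w$,
\begin{equation}\label{eq:sector}
 |v^\top(DQD^{-1}-Q)w|\le\tfrac12\|v\|_Q\|w\|_Q.
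\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For $\operatorname{Re}z>H$, the beta integral gives
\[
 2\int_0^\infty e^{-zu}\mathcal R(u)du=\frac1{z+H}+\frac1{z-H}-\frac{\Gamma(2H+1)\Gamma(z-H)}{\Gamma(z+H+1)}.
\]
Continue this identity analytically, add the values at $z$ and $-z$, and use the reflection formula. For $|\operatorname{Re}z|<\theta_0$, we obtain
\[
 \Psi(z):=\int_{\mathbb R}e^{-zu}\mathcal R(u)du=\frac{\Gamma(2H+1)\sin\pi H}\pi\cos(\pi z)\,\Gamma(z-H)\Gamma(-z-H).
\]
This function has no zeros in the strip. By Stirling's formula, $\Psi(i\tau)$ is comparable to $(1+|\tau|)^{-1-2H}$ for real $\tau$, and $\Psi'/\Psi$ is bounded for $|\operatorname{Re}z|\le\theta_0/2$.

The first property and the spectral representation of $U$ give 1), with $\E\xi_g^2=\frac1{2\pi}\int|\widehat g(\tau)|^2\Psi(i\tau)^{-1}d\tau$. The second allows us to choose $\theta$ such that
\[
 |\Psi(\theta+i\tau)-\Psi(i\tau)|\le\tfrac13\Psi(i\tau),\qquad\tau\in\mathbb R.
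\]
The covariance matrix $\Sigma$ of $(U(u_i))$ is invertible because $\Psi(i\tau)>0$, and
\[
 (D\Sigma D^{-1})_{jl}=\frac1{2\pi}\int_{\mathbb R}e^{i\tau(u_j-u_l)}\Psi(\theta+i\tau)d\tau.
\]
By the Cauchy--Schwarz inequality, $D\Sigma D^{-1}=\Sigma^{1/2}(\mathrm{Id}+A)\Sigma^{1/2}$ with $\|A\|\le\frac13$. Inverting this identity proves \eqref{eq:sector}, since $\|(\mathrm{Id}+A)^{-1}-\mathrm{Id}\|\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:langevin}
Let a positive definite matrix $Q$ and a positive diagonal matrix $D$ satisfy \eqref{eq:sector}. Let $\pi_m$ be the normal law with mean $m$ and covariance $Q^{-1}$, conditioned on a fixed orthant $\{z:z_i\ge l_i\text{ for all }i\}$. If $G$ is bounded and $|G(z)-G(z')|\le\|D(z-z')\|_Q$, then
\[
 |\pi_m(G)-\pi_0(G)|\le3\|Dm\|_Q.
\]
\end{lemma}

\begin{proof}
For $k>0$, put $\Pi(z):=k\sum_i(l_i-z_i)_+^2$. Consider the equation
\[
 dZ^m=-\big(Q(Z^m-m)+\nabla\Pi(Z^m)\big)dt+\sqrt2\,dw,\qquad Z^m(0)=0,
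\]
with the same multidimensional Brownian motion $w$ for all $m$. The potential is strongly convex with Lipschitz gradient. Hence the law of $Z^m(t)$ converges to the law $\pi_m^k$ with density proportional to $\exp(-\frac12\|z-m\|_Q^2-\Pi(z))$.

Put $e:=D(Z^m-Z^0)$. Since $D$ is diagonal and $\Pi$ is a sum of convex functions of single coordinates, $e^\top D(\nabla\Pi(Z^m)-\nabla\Pi(Z^0))\ge0$. Therefore, by \eqref{eq:sector},
\begin{align*}
 \frac12\frac d{dt}|e|^2\le-e^\top DQD^{-1}(e-Dm)&\le-\frac12\|e\|_Q^2+\frac32\|e\|_Q\|Dm\|_Q\\
 &\le-\frac14\|e\|_Q^2+\frac94\|Dm\|_Q^2.
\end{align*}
Thus $\frac1t\int_0^t\|e(s)\|_Q^2ds\le9\|Dm\|_Q^2$. Averaging $\E[G(Z^m(s))-G(Z^0(s))]$ over $s\in[0,t]$ and letting $t\to\infty$, we get $|\pi_m^k(G)-\pi_0^k(G)|\le3\|Dm\|_Q$. Finally, let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decoupling}]
Given $\mathcal G$, the vector $Z$ is Gaussian with mean $m:=\E[Z\mid\mathcal G]$ and a deterministic covariance matrix $\Sigma$.

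\textbf{Step 1: the covariance.} Clearly, $\Sigma\le n\,\mathrm{Id}$. Take $\phi\in C_c^\infty((-\frac12,\frac12))$ with $\phi(0)=1$. For a vector $v$, put
\[
 g(u):=\sum_{s\in S_0}v_s\,\phi\Big(\frac{u-\log s}\delta\Big).
\]
This function vanishes on $[\log r,\infty)$, so $\xi_g$ is independent of $\mathcal G$. Hence
\[
 |v|^2=\E[\xi_g\,v^\top(Z-m)]\le C\delta^{-3/2}|v|\,(v^\top\Sigma v)^{1/2},
\]
that is, $\Sigma\ge c\delta^3\,\mathrm{Id}$.

Put $Q:=\Sigma^{-1}$ and $D:=\operatorname{diag}(s^{-\theta})_{s\in S_0}$. These matrices satisfy \eqref{eq:sector}. Indeed, if we condition on finitely many values $W(s)$, $s\ge r$, then the inverse conditional covariance is a principal submatrix of the inverse of the joint covariance. It therefore inherits \eqref{eq:sector} from Lemma \ref{lem:spectral}. As these finite sets increase to a dense subset of $[r,\infty)$, the conditional covariances converge to the invertible matrix $\Sigma$, and the inequality passes to the limit.

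\textbf{Step 2: the mean.} We claim that $\E m_s^2\le C(s/r)^{2\theta}$. This is obvious if $\log(r/s)<2$. Otherwise, take a smooth $\phi_1$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$, and put
\[
 g(u):=\mathcal R(u-\log s)\,\phi_1(u-\log r).
\]
Then $Z_s-\xi_g$ is independent of $\mathcal G$. Thus $m_s=\E[\xi_g\mid\mathcal G]$ and $\E m_s^2\le C\|g\|_{W^{2,2}}^2\le C(s/r)^{2\theta_0}$, which proves the claim. Consequently, $\max_s|s^{-\theta}m_s|=Cr^{-\theta}\zeta$, where $\zeta$ is the largest modulus of $n$ centered $\mathcal G$-measurable Gaussian variables with variances at most $1$.

\textbf{Step 3: conclusion.} By Steps 1 and 2,
\[
 |G(z)-G(z')|\le R^\theta\sqrt n\,\|D(z-z')\|_Q,\qquad\|Dm\|_Q\le C\delta^{-3/2}\sqrt n\,r^{-\theta}\zeta.
\]
Put $c_G:=\pi_0(G)$. Since
\[
 \E[(G(Z)-c_G)\ind_E\mid\mathcal G]=(\pi_m(G)-\pi_0(G))\,\PP(E\mid\mathcal G),
\]
Lemma \ref{lem:langevin} completes the proof.
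\end{proof}

\end{document}
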